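# PALO Algorithms for Infinite Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract:** A PALO-algorithm uses random samples to reach an $\epsilon$-local optimum, through steps that each raise expected utility. Greiner's PALO$_1$ [Gre93] does this when every element has finitely many neighbors, and it may spend order $1/\epsilon^2$ new samples on each step. This note removes the finiteness assumption and determines the total number of samples needed. Suppose that utilities lie in an interval of length $\lambda$, and that each neighborhood has fat-shattering dimension at most $d(\gamma)$ at scale $\gamma$. We give an algorithm that uses
$$\frac{\lambda}{\epsilon^2}\;\sup_{\gamma\gtrsim\epsilon}\ \gamma\, d(\gamma)$$
samples in all, up to logarithmic factors. We prove a matching lower bound for all algorithms with bounded look-ahead. When $d(\gamma)=\gamma^{-p}$, the optimal exponent of $1/\epsilon$ is $\max\{2,p+1\}$, whereas testing each step on fresh samples gives $\max\{3,p+1\}$.

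## 1 Introduction

We work in the setting of [Gre93]. There is a space $\mathcal S_\Theta$ of performance elements, a set $\mathcal T$ of transformations of that space, and a countable set $\mathcal Q$ of samples. An oracle supplies independent samples from an unknown distribution $P$. The utilities $c(\Theta,q)$ lie in an interval of length $\lambda$. We write $P[g]$ for the mean of a function $g$ on $\mathcal Q$, and $\mathrm C[\Theta]=P[c(\Theta,\cdot)]$. The neighbors of $\Theta$ form the set $\mathcal T[\Theta]=\{\tau(\Theta):\tau\in\mathcal T\}\setminus\{\Theta\}$.

**Definition 1** (after [Gre93]) *A PALO-algorithm starts at $\Theta_1$, climbs through elements $\Theta_{j+1}\in\mathcal T[\Theta_j]$, and returns the last of them, $\Theta_{k+1}$. With probability at least $1-\delta$,*

1. *$\mathrm C[\Theta_{j+1}]>\mathrm C[\Theta_j]$ for every $j\le k$; and*
2. *no $\Theta'\in\mathcal T[\Theta_{k+1}]$ has $\mathrm C[\Theta']\ge\mathrm C[\Theta_{k+1}]+\epsilon$.*

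The main theorem of [Gre93] (see also [Gre96]) says that PALO$_1$ meets these conditions, with a bound on the samples spent at each element. That bound grows with $\ln|\mathcal T[\Theta_j]|$, so it gives nothing when a transformation has a real parameter.

We measure a neighborhood by how varied its members are. Let
$$\mathcal F_\Theta=\{\,q\mapsto c(\Theta',q)-c(\Theta,q)\ :\ \Theta'\in\mathcal T[\Theta]\,\},$$
and let $\Lambda\le\lambda$ bound the absolute values of all these functions. One may always take $\Lambda=\lambda$. A class $\mathcal F$ *$\gamma$-shatters* $q_1,\dots,q_t$ if there are numbers $r_i$ such that, for every choice of signs $s_i$, some $f\in\mathcal F$ has $s_i(f(q_i)-r_i)\ge\gamma$ for all $i$. The largest such $t$ is its fat-shattering dimension at scale $\gamma$.

We are given a nonincreasing integer function $d(\gamma)\ge1$ that bounds this dimension for every $\mathcal F_\Theta$. This restricts each neighborhood separately; the whole space may have infinite dimension. If no element has more than $b\ge2$ neighbors, $d=\lceil\log_2 b\rceil$ will do. The quantity that governs our results is
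$$D(t)=\sup_{t\le\gamma\le\Lambda}\gamma\,d(\gamma).\tag{1}$$

Section 2 presents PALO$_\infty$. Theorem 1, in Appendix A, shows that it is a PALO-algorithm and uses $\tilde O(\lambda D(\epsilon/1024)/\epsilon^2)$ samples in total. Theorem 2 shows that $\Omega(\lambda D(16\epsilon)/\epsilon^2)$ samples are necessary. Section 3 compares these bounds with earlier ones, and Section 4 gives two examples.

## 2 PALO$_\infty$ Algorithm

Figure 1 gives the code. We rescale so that $\Lambda=1$, and assume $\epsilon\le1$.

**Constants.** Let
$$J=\Big\lceil\log_2\frac{32}{\epsilon}\Big\rceil,\quad \alpha=\frac{\epsilon}{32J},\quad \eta=\frac{\alpha}{64},\quad R=\Big\lceil\frac\lambda4+\log_3\frac2\delta\Big\rceil,\quad \beta=\frac{\delta\alpha}{2^{J+12}J^2R}.$$
With the absolute constant $c_0$ from Appendix A, put
$$h_j=c_0\,d(2^{-j-4})\ln^2(2^{J+4}m)+\ln\frac1\beta,\qquad H=\sum_{j=1}^J2^{-j}h_j,$$
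where $m$ is the least positive integer satisfying $m\ge256JH/\epsilon$. Finally, let
$$n=\big\lceil 2^{14}J^{3/2}H/\alpha^2\big\rceil,\qquad B_\ell=2^{J-\ell}\quad(0\le\ell\le J).$$

**The tree of an element.** On reaching $\Theta$, the algorithm obtains $m$ fresh samples, called the *net*. The distance between two functions is their largest difference on the net. For $j=1,\dots,J$, level $j$ of the tree is a maximal subset of $\mathcal F_\Theta$ whose members are more than $2^{-j}$ apart. The root, at level 0, is the zero function.

Each node $f$ at level $j$ is given a parent $f'$ at level $j-1$ within distance $2^{1-j}$. Its *link* is $f-f'$, truncated pointwise to $[-2^{2-j},2^{2-j}]$. The *leaves* are the nodes at level $J$, and we delete nodes that lead to no leaf. All these choices follow a fixed rule.

The *surrogate* $\tilde f$ of a leaf $f$ is the sum of the $J$ links on its path. Thus $|\tilde f|\le4$, and the links at levels $j$ and beyond contribute at most $2^{3-j}$.

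**Estimates.** The algorithm stores blocks $S_0,\dots,S_J$ of $n$ samples each, and functions $G_1,\dots,G_J$ on $\mathcal Q$. Writing $S_\ell[g]$ for the average of $g$ over $S_\ell$, define
$$W_J=1,\qquad W_{\ell-1}=W_\ell\,(1+\eta G_\ell),\qquad A_\ell(g)=S_\ell[W_\ell\, g].$$
Put $V_0=A_0$, and $V_\ell=A_\ell-A_{\ell-1}$ for $\ell\ge1$. These always refer to the current $G_\ell$.

**Random choices.** DRAW$_h$ selects one of finitely many options, with probability proportional to $\exp(h\cdot\text{score})$.

```
Algorithm PALO∞(Θ1, T, ε, δ)
  Let Θ ← Θ1
  For r = 1..R do                                     % one epoch
    Get fresh blocks S_0, ..., S_J
    Let every G_ℓ ← 0 and every counter M_ℓ ← 0
    While M_ℓ < B_ℓ for all ℓ = 0..J do               % one round
      If Θ has no neighbors Then Return Θ
      If this is the epoch's first round, or follows a climb,
        Then get a net and build the tree of Θ                  <L1>
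      Let v(ℓ,s) ← max of s·V_ℓ(surrogate of f) over leaves f
      Use DRAW with h = h_1 to select one action:               <L2>
        stop                      score 0
        (0,+1)                    score min{1, (v(0,+1) − ε/2)/α}
        (ℓ,s), ℓ ≥ 1, s = ±1      score v(ℓ,s)/α − 3
      If the action is stop Then Return Θ
      Let (ℓ,s) be the action, and f ← root
      For j = 1..J do                                           <L3>
        Use DRAW with h = h_j to replace f by a child x of f.
        The score of x is (J/α) times the largest value of
        s·V_ℓ(surrogate) among the leaves at or below x.
      If ℓ = 0 Then Θ ← the neighbor that f represents  % climb
      Else G_ℓ ← G_ℓ + s·W_ℓ·(surrogate of f)           % repair
      Let M_ℓ ← M_ℓ + 1
  Return Θ
```

*Figure 1: Code for PALO$_\infty$*

In outline, the net reduces the neighborhood to a finite list. It is generally too small to tell which member is best, so that choice is made on $S_0$, which is reused for many climbs. Reuse biases $S_0$, and the weights $W_0$ correct the bias. Each block is checked against the next, and a disagreement leads to a repair. Repairs are rarer for later blocks, and the last block influences nothing except the decision to end the epoch.

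The tree keeps the choice cheap. A distinction of size $2^{-j}$ may involve about $e^{h_j}$ candidates, but one stored sample moves the comparison by only $O(2^{-j}/n)$. The costs of the levels therefore add up to $H$, which agrees with (1) up to logarithms. The same sum determines the size of the net.

**Comments:** The algorithm is incremental, makes only single-transformation climbs, and needs no look-ahead. Our bounds concern samples only. The tree can have $\exp(\tilde O(d(\epsilon/1024)))$ leaves, and building it requires a search of the neighborhood.

Several ingredients are borrowed. The hierarchy of reweighted blocks with shrinking repair budgets is due to Gribelyuk et al. [GLL+26]; we prove the version we need. Making a class finite with a few expendable samples comes from semi-private learning [BNS13, ABM19]. DRAW is the exponential mechanism [MT07], and paying only for the actions selected is the idea of target charging [CL23]. The tree is a form of chaining [Dud67], which has been combined with exponential weights [GG15] and with privacy [BBNS19].

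## 3 Other PALO-Algorithms

**Fresh samples.** The direct extension of PALO$_1$ replaces its union bound by uniform convergence [ABCH97]. With chaining, one step costs $\tilde O(\sup_{\gamma\gtrsim\epsilon}(\gamma/\epsilon)^2d(\gamma))$ samples, and there may be order $\lambda/\epsilon$ steps. The amortized cost of a step of PALO$_\infty$ has $\gamma/\epsilon$ in place of $(\gamma/\epsilon)^2$.

**Reused samples.** Adaptive data analysis [DFH+15] offers savings for finite neighborhoods. With $\lambda=1$, the results of [BNS+16] and the Shaky Ladder [Har17] lead to about $\epsilon^{-5/2}$ samples, times a factor polylogarithmic in $b$. The strongest result we know is that of [GLL+26], which answers $k$ adaptive statistical queries from $\tilde O(\sqrt k/\epsilon+1/\epsilon^2)$ samples.

These results concern finite lists of queries. One can first replace a neighborhood by a single $\epsilon$-cover, as in [ABM19]. For constant $d$, our upper bound is essentially this idea joined to the hierarchy of [GLL+26]. In general, however, the cover has $\ln b\approx d(\epsilon)$, and a guarantee stated in terms of $b$ cannot be below order $\ln b/\epsilon^2$. Table 1 shows what is gained by working at all scales.

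| | Exponent of $1/\epsilon$ | At $p=1$ |
|---|---|---|
| PALO$_1$ | no bound | no bound |
| Fresh samples for each step | $\max\{3,p+1\}$ | 3 |
| One cover, then reuse (at best) | $p+2$ | 3 |
| PALO$_\infty$ (Theorem 1) | $\max\{2,p+1\}$ | 2 |
| Lower bound (Theorem 2) | $\max\{2,p+1\}$ | 2 |

*Table 1: Total samples when $\Lambda=\lambda=1$ and $d(\gamma)=\lceil\gamma^{-p}\rceil$*

For $p\le1$, the entire climb costs about as much as one comparison of two elements. For $1<p<2$, reuse gives a smaller polynomial saving. For $p\ge2$, fresh samples are already optimal up to logarithms.

**Limits on other algorithms.** To state the lower bound we must say how an algorithm learns about $c$. It may *inspect* any element $\Theta$. This reveals the utilities of $\Theta$ and of all its neighbors, on every sample that the oracle has supplied or later supplies. The algorithm has no other access to $c$, and its computation is unrestricted. It has *look-ahead $T$* if it inspects at most $T$ elements besides those it climbs through. (One can equally regard $c$ as fixed, and each sample as a table of utilities that is read by inspection.)

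PALO$_\infty$ and all the algorithms of [Gre93] have look-ahead 0. Theorem 2 holds for every finite $T$, with a bound that does not depend on $T$.

## 4 Two Examples

Suppose that each element assigns a real score $s(q)$ to a sample, and has an alternative rule whose use would change the utility by $u(q)\in[-1,1]$. Both functions may depend arbitrarily on the element.

First, let a transformation choose a real $t$ and apply the alternative rule when $s(q)>t$. No two samples are shattered, so $d=1$. PALO$_\infty$ then makes $k$ climbs with $\tilde O(k/\epsilon+1/\epsilon^2)$ samples. Theorem 2 shows that linear growth in $k$ is unavoidable for dimension 1. The $\sqrt k$ growth known for finite lists therefore does not extend to this case.

Second, let a transformation apply the alternative rule with probability $\phi(s(q))$, for any nondecreasing $\phi:\mathbb R\to[0,1]$. Then $\mathcal F_\Theta$ consists of the functions $u\cdot\phi(s)$. Along a $\gamma$-shattered set, ordered by score, the witnessing levels of $\phi$ must rise by at least $2\gamma$ each time. So $d(\gamma)=\lceil1/(2\gamma)\rceil$ suffices. This is the case $p=1$ of Table 1, where we save a full factor of $1/\epsilon$ over both earlier approaches.

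## A Proofs

Besides standard probability inequalities, we use the following bound ([ABCH97]; see [AB99, Theorem 12.8]).

**Covering bound.** *There is an absolute constant $c_0\ge1$ with this property. Let $0<\gamma\le1$ and $d\ge1$, and let $\mathcal F$ be a class of $[-1,1]$-valued functions whose fat-shattering dimension at scale $\gamma/4$ is at most $d$. For any $t$ points, there are at most $\exp(c_0d\ln^2(2t/\gamma))$ vectors such that each $f\in\mathcal F$ is within $\gamma$ of one of them at all $t$ points.*

**Theorem 1** *Let $0<\epsilon\le\Lambda\le\lambda$, $0<\delta<1$ and $D=D(\epsilon/1024)$. Then PALO$_\infty$ is a PALO-algorithm, and it always halts after $\tilde O(\lambda D/\epsilon^2)$ samples. More precisely, with probability at least $1-\delta$, every climb gains at least $\epsilon/4$, the returned element satisfies Condition 2, and the number of samples is*
$$\tilde O\Big(\frac D\epsilon\Big(k+\frac\Lambda\epsilon\Big)\Big),$$
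*where $k$ is the number of climbs. Here $\tilde O$ hides an absolute constant and a fixed power of $\ln(2\lambda D/(\epsilon^2\delta))$.*

**Proof:** Take $\Lambda=1$. Then $J\ge5$ and $32/\epsilon\le2^J<64/\epsilon$, so $B_\ell\le1/(J\alpha)$ for $\ell\ge1$.

The weights always satisfy $0<W_\ell\le2$. Indeed, while this holds, each repair adds a function bounded by 8. Hence $|\eta G_\ell|\le8\eta B_\ell\le1/(8J)$, which gives $0<W_\ell\le e^{1/8}$.

By the covering bound, on any $2m$ points $\mathcal F_\Theta$ has a cover of radius $2^{-j-2}$ with at most $\beta e^{h_j}$ vectors. So level $j$ of a tree has at most $\beta e^{h_j}$ nodes. Likewise, the number of actions is $2J+2\le\beta e^{h_1}$.

Fix one epoch, and condition on everything before it. The epoch builds at most $2^J$ trees and has at most $2^{J+1}$ rounds. We bound the probabilities of three kinds of failure.

**A. A net is unrepresentative.** Call a net *good* if, for all $1\le i\le J$ and all $f,f'\in\mathcal F_\Theta$ within distance $2^{-i}$,
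$$P\big(|f-f'|>2^{1-i}\big)\le 8h_i/m .\tag{2}$$

We use the usual double-sample argument for margin bounds [AB99]. Fix $i$ and put $\gamma=2^{-i}$. Suppose some pair violates (2). By Chebyshev's inequality, with probability at least $1/2$, a second set of $m$ samples contains at least $4h_i$ points where $|f-f'|>2\gamma$.

Replace $f$ and $f'$ by vectors from a $\gamma/4$-cover on the $2m$ points. These vectors differ by more than $3\gamma/2$ at no point of the net, and at $4h_i$ or more points of the second set. Now exchange corresponding points of the two sets independently at random. For a fixed pair of vectors, this pattern has probability at most $2^{-4h_i}$. So (2) fails with probability at most $2\beta^2e^{2h_i}2^{-4h_i}\le\beta$. Each net is therefore good with probability at least $1-J\beta$.

On a good net, any $f,f'\in\mathcal F_\Theta$ within distance $2^{-j}$, where $1\le j\le J$, satisfy
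$$P\big[(|f-f'|-2^{1-j})_+\big]=\int_{2^{1-j}}^2P(|f-f'|>t)\,dt\le\sum_{i=1}^j2^{1-i}\frac{8h_i}m\le\frac{16H}m\le\frac{\epsilon}{16J}.$$
Truncation does not alter a link at level 1. By this inequality, it changes the mean of any other link by at most $\epsilon/(16J)$. The untruncated links on the path to a leaf $f$ sum to $f$. Also, every member of $\mathcal F_\Theta$ is within distance $2^{-J}$ of a leaf, so their means differ by at most $2^{1-J}+\epsilon/(16J)$. It follows that
$$|P[\tilde f]-P[f]|\le\frac\epsilon{16}\ \text{ for each leaf }f,\qquad \sup_{g\in\mathcal F_\Theta}P[g]\le\max_{\text{leaves }f}P[\tilde f]+\frac\epsilon8.\tag{3}$$

**B. A draw is poor.** Call a use of DRAW *poor* if the selected score is at least 1 below the largest. DRAW$_h$ is only applied to at most $\beta e^h$ options, so each draw is poor with conditional probability at most $\beta$. The expected number of poor draws in the epoch is thus at most
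$$\zeta=2^{J+2}J\beta\le\frac{\alpha}{1024J}.$$

**C. The last block is inaccurate.** We want every leaf of every tree in the epoch to satisfy
$$|S_J[\tilde f]-P[\tilde f]|\le\alpha.\tag{4}$$

Realize each draw as a race between independent exponential clocks with rates $\exp(h\cdot\text{score})$. Consider a second run, with the same samples and clocks, in which the actions $(J,\pm1)$ are deleted. This run does not depend on $S_J$. It agrees with the real run until the latter selects one of those actions, which ends the epoch because $B_J=1$. It therefore suffices to prove (4) for the trees of the second run.

For one such tree, Hoeffding's inequality [Hoe63] shows that, except with probability $2J\beta$, the average of every level-$j$ link over $S_J$ is within $2^{3-j}\sqrt{h_j/(2n)}$ of its mean, for every $j$. By Cauchy–Schwarz these errors sum to at most $8\sqrt{H/(2n)}\le\alpha$.

Altogether, the epoch has a failure with probability at most $2^J\cdot3J\beta+\zeta\le\delta/(2R)$.

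**Conditions 1 and 2.** Suppose there is no failure, and a round climbs or stops. The selected action has score at most 1, so every action has score below 2. Hence $|V_\ell(\tilde f)|<5\alpha$ for all leaves and all $\ell\ge1$. Summing over $\ell$ and using (4),
$$|A_0(\tilde f)-P[\tilde f]|\le(5J+1)\alpha.$$

If the round climbs, its score exceeds $-1$, so $v(0,+1)>\epsilon/2-\alpha$. Each of the $J$ draws on Line $\langle L3\rangle$ loses less than $\alpha/J$. By (3), the chosen leaf has
$$P[f]\ge\frac\epsilon2-(5J+3)\alpha-\frac\epsilon{16}\ge\frac\epsilon4 .$$

If the round stops, every score is below 1, so $v(0,+1)<\epsilon/2+\alpha$. By (3), no neighbor gains more than $\epsilon/2+(5J+2)\alpha+\epsilon/8<\epsilon$.

**The influence of one stored sample.** From here on we do not condition on the absence of failures. Fix $\ell\ge1$. Let $S$ denote all the blocks, and let $S'$ result from exchanging the first entries of $S_{\ell-1}$ and $S_\ell$.

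The *transcript* $\omega$ of the epoch lists its nets and the outcomes of its draws. It determines all trees and weights, without further reference to the blocks. Write $p_S(\omega)$ for its probability given $S$, and let $\rho=p_{S'}(\omega)/p_S(\omega)$. The two laws have the same support, so $\mathbb E\rho=1$. We claim that
$$\mathbb E(\rho-1)^2\le\frac{B_\ell\,\alpha^2}{512J}.\tag{5}$$

Fix a partial transcript. The exchange affects only $V_{\ell-1}$, $V_\ell$ and (if $\ell<J$) $V_{\ell+1}$. It changes their values at a function $g$ by at most $8\|g\|_\infty/n$. So an exponent on Line $\langle L2\rangle$ changes by at most $32h_1/(\alpha n)\le64H/(\alpha n)$.

In the $j$th draw of Line $\langle L3\rangle$, the links at levels before $j$ contribute equally to all scores, and we may omit them. An exponent then changes by at most $64J2^{-j}h_j/(\alpha n)$. Over one round, these bounds sum to at most
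$$\kappa=\frac{128JH}{\alpha n}\le\frac{\alpha}{128\sqrt J}.$$

Consider a single draw made under $S$, and let $\Delta$ be the change in the exponent of the selected option. The likelihood ratio of this draw is $e^\Delta/\mathbb Ee^\Delta\le e^{\Delta-\mathbb E\Delta}$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$,
$$\mathbb E\big[(\text{ratio})^2e^{-4\Delta^2}\big]\le e^{-2\mathbb E\Delta}(1+2\mathbb E\Delta)\le1 .$$
The nets have the same law under $S$ and $S'$. Multiplying over the successive draws therefore gives $\mathbb E[\rho^2\exp(-4\sum\Delta^2)]\le1$.

A round contributes at most $\kappa^2$ to $\sum\Delta^2$. It contributes nothing unless its action has index $\ell-1$, $\ell$ or $\ell+1$, and there are at most $4B_\ell$ such rounds. As $16B_\ell\kappa^2\le1$, we obtain
$$\mathbb E\rho^2\le e^{16B_\ell\kappa^2}\le1+32B_\ell\kappa^2,$$
which proves (5).

**The number of repairs.** Let $g_1,\dots,g_M$ be the functions added to $G_\ell$ during the epoch, and let $G$ be their sum. At the $t$th of these repairs, the value $sV_\ell(\tilde f)$ equals
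$$y_t=S_\ell[g_t]-S_{\ell-1}\Big[g_t\Big(1+\eta\sum_{i<t}g_i\Big)\Big].$$
Since $2\sum_tg_t\sum_{i<t}g_i=G^2-\sum_tg_t^2\ge G^2-64M$,
$$\sum_ty_t\le S_\ell[G]-S_{\ell-1}\Big[G+\frac\eta2G^2\Big]+\frac\alpha2M.$$

Let $x$ be the first entry of $S_{\ell-1}$. The algorithm treats the entries of a block symmetrically, and $S'$ has the same law as $S$. Hence $\mathbb E\,S_\ell[G]=\mathbb E[\rho\,G(x)]$, and
$$\mathbb E\sum_ty_t\le\mathbb E\Big[(\rho-1)G(x)-\frac\eta2G(x)^2\Big]+\frac\alpha2\mathbb EM\le\frac{\mathbb E(\rho-1)^2}{2\eta}+\frac\alpha2\mathbb EM .$$
By (5), the first term on the right is at most $\alpha B_\ell/(16J)$.

On the other hand, a repair whose round has no poor draw has $v(\ell,s)>2\alpha$, and so $y_t>\alpha$. Every repair has $y_t\ge-16$. Thus $\mathbb E\sum_ty_t\ge\alpha\,\mathbb EM-17\zeta$. Combining the two bounds,
$$\mathbb EM\le\frac{B_\ell}{8J}+\frac{34\zeta}\alpha\le\frac{B_\ell}{4J}.$$

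Call an epoch *wasted* if it ends because $M_\ell=B_\ell$ for some $\ell\ge1$. By Markov's inequality and a sum over $\ell$, this has probability at most $1/4$. Every other epoch either returns or makes $2^J\ge32/\epsilon$ climbs.

**The number of samples.** Let $U$ count the wasted epochs so far, and $U'$ the others. Then $3^{U-U'}$ is a nonnegative supermartingale. So, with probability at least $1-\delta/2$, we have $U-U'<\log_3(2/\delta)$ throughout. With probability at least $1-\delta$, this holds and no epoch has a failure.

On that event $k\le4\lambda/\epsilon$. If the algorithm reached its last line, we would have $U'\le\lambda/8$ and hence $R=U+U'<\lambda/4+\log_3(2/\delta)$, a contradiction. So it returns within an epoch, and Conditions 1 and 2 hold. The number of epochs is at most $2+k\epsilon/16+\log_3(2/\delta)$.

Finally, $2^{-J-4}>\epsilon/1024$, so
$$H\le16c_0JD\ln^2(2^{J+4}m)+\ln(1/\beta).$$
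As $D\ge1$, this gives $m=\tilde O(D/\epsilon)$ and $n=\tilde O(D/\epsilon^2)$. An epoch uses at most $(J+1)n+2^Jm=\tilde O(D/\epsilon^2)$ samples, and there are never more than $R$ epochs. Undoing the rescaling gives both bounds. □ (Theorem 1)

**Theorem 2** *Let $0<16\epsilon\le\Lambda\le\lambda$ and $\delta\le1/8$, and fix $d(\cdot)$ and an integer $T\ge0$. Suppose an algorithm with look-ahead $T$ satisfies Definition 1 on every finite instance with these bounds. Then its worst-case expected number of samples is at least $10^{-4}\lambda D(16\epsilon)/\epsilon^2$.*

**Proof:** We force each climb to place many thresholds next to samples that the algorithm has drawn, and then make those samples useless. The first step is related to the impossibility of learning thresholds privately [BNSV15, ALMM19]. The second follows the attacks of [HU14].

**A sequence that hides its gaps.** We claim that, for all $N\ge2$ and $\nu>0$, there is a finitely supported law on positive integers $z_1<\dots<z_N$ such that
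$$\Pr[z_r<\phi\le z_{r+1}]\le\nu\tag{6}$$
whenever $r<N$ and $\phi$ is a function of the entries other than $z_r$ and $z_{r+1}$.

We first recall a construction from [GST23]. For all $M\ge1$ and $\xi>0$, there is a bounded random increasing $M$-tuple of positive integers whose $M$ one-entry deletions have laws within $\xi$ of each other in total variation.

This is trivial for $M=1$. For the inductive step, take such a tuple $y$ for $M$ and $\xi/2$, with entries at most $Y$, and an integer $b\ge4/\xi$. Given $y$, define $X(y)=(x_0,\dots,x_M)$ by independently choosing $x_0$ uniform in $\{1,\dots,b^{Y+1}\}$ and each $x_i-x_{i-1}$ uniform in $\{1,\dots,b^{y_i}\}$.

- Deleting $x_M$ gives exactly the law of $X(y\text{ without }y_M)$.
- Deleting $x_i$, for $1\le i<M$, shifts the next gap by at most a $1/b$ fraction of its range. The law is within $1/b$ of that of $X(y\text{ without }y_i)$.
- Similarly, deleting $x_0$ gives a law within $1/b$ of that of $X(y\text{ without }y_1)$.

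Any two of these laws are within $\xi/2+2/b\le\xi$, which completes the induction.

Now take such a tuple of length $M>N$. Moving one index of an $N$-entry subtuple to an adjacent unused position changes its law by at most $\xi$. So all $N$-entry subtuples have laws within $2NM\xi$ of each other. Let $z$ consist of the first $N$ entries.

Given $r$ and $\phi$, apply $\phi$ to the first $r-1$ and the last $N-r-1$ entries of the long tuple. The remaining entries bound $M-N+1$ disjoint gaps, so one of these gaps contains $\phi$ with probability at most $1/(M-N+1)$. The probability in (6) is therefore at most $1/(M-N+1)+2NM\xi$. Taking $M$ large and then $\xi$ small proves the claim.

**The instance.** Fix $\gamma_0\in[16\epsilon,\Lambda]$, and put
$$d=d(\gamma_0),\quad\gamma=\gamma_0/4,\quad w=4\epsilon/\gamma\le1,\quad K=\lfloor\lambda/(8\epsilon)\rfloor,\quad N=4K.$$
A sample is a dummy with probability $1-w$. Otherwise it is a uniformly random pair $(i,u)\in[d]\times[N]$. For every $i\in[d]$ and $L\subseteq[N]$, draw an independent sequence $z^{i,L}$ satisfying (6), with $\nu$ chosen below. Let $Z$ bound the support.

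An element is a list of at most $K$ vectors from $[Z]^d$, and $\Theta_1$ is the empty list. The transformation $\tau_a$ appends $a$ to a list shorter than $K$, and fixes the other lists. Each element has *live sets* $L_1,\dots,L_d$, initially all equal to $[N]$.

When $a$ is appended to $\Theta$, let $s_i$ be the number of ranks $r\le|L_i|$ with $z^{i,L_i}_r<a_i$. Call $i$ *interior* if $0<s_i<|L_i|$. For each interior $i$, the members of ranks $s_i$ and $s_i+1$ leave $L_i$. Live sets thus have even size, at least $N/2$.

Using the live sets of $\Theta$, define $g_{\Theta,a}$ as follows. If $u$ has rank $r$ in $L_i$, then
$$g_{\Theta,a}(i,u)=\begin{cases}\ \ \gamma/2&\text{if the statements }z_r^{i,L_i}<a_i\text{ and }r\le|L_i|/2\text{ are both true or both false},\\-3\gamma/2&\text{otherwise.}\end{cases}$$
On all other samples it is 0. Set $c(\Theta_1,q)=0$ and
$$c(\tau_a(\Theta),q)=\mathrm C[\Theta]+g_{\Theta,a}(q).$$
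The gain of this step is
$$P[g_{\Theta,a}]=\frac{2\epsilon}{dN}\sum_{i=1}^d\Big(|L_i|-4\,\big|s_i-\tfrac12|L_i|\big|\Big).\tag{7}$$

Each index contributes at most $2\epsilon/d$ in absolute value. It contributes at least $\epsilon/d$ when $s_i=|L_i|/2$, and at most $-\epsilon/d$ when it is not interior. So every list shorter than $K$ has a neighbor that gains at least $\epsilon$, and every improving step has more than $d/3$ interior indices.

We check the required bounds. By (7), $|\mathrm C|\le2\epsilon K\le\lambda/4$, so the utilities lie in an interval of length $\lambda/2+2\gamma\le\lambda$. On any sample, an element and its neighbor differ by at most $2\gamma+2\epsilon\le\Lambda$.

The class $\mathcal F_\Theta$ is $\{g_{\Theta,a}\}_a$ plus a fixed function. At a fixed sample its members differ by at most $2\gamma$, so nothing is shattered at a scale above $\gamma$. On two samples with the same $i$ it realizes at most three patterns, so at any scale it shatters at most $d$ samples. Since $d(\cdot)$ is nonincreasing, the instance is admissible.

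**The count.** Let $\bar n$ be the worst-case expected number of samples, which we may assume finite. Cut the algorithm off if it asks for more than $n=\lfloor8\bar n\rfloor$ samples. This has probability at most $1/8$.

Fix its random bits and the first $n$ samples; these are independent of the sequences. Call the entry $z^{i,L}_r$ *known* if $L$ has a member $u$ of rank $r$ and $(i,u)$ is among those samples.

Given the known entries, the result of inspecting an element is determined by the numbers $s_i$ at each step of its list. Indeed, these determine the live sets and, by (7), the expected utilities along the list. There are at most $(N+1)^{dK}$ possibilities for each inspection, and at most $T+K+1$ elements are inspected. So the returned element belongs to a set of at most
$$\Gamma=(N+1)^{dK(T+K+1)}$$
candidates, and this set is determined by the known entries. The candidates contain at most $dK\Gamma$ integers in all.

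Call the run *lucky* if one of these integers lies in some interval $(z^{i,L}_r,z^{i,L}_{r+1}]$ whose endpoints are both unknown. By (6) and the independence of the sequences, this has probability at most $dK\Gamma\cdot d2^NN\cdot\nu$. As $\Gamma$ does not depend on $\nu$, we can choose $\nu$ to make this at most $1/8$.

With probability at least $5/8$, the run is correct, is not cut off, and is not lucky. It then makes $K$ improving steps. At each interior index of each step, at least one of the two removed pairs is among the $n$ samples. A removed pair never returns, so the $n$ samples include more than $dK/3$ distinct non-dummy pairs.

The expected number of non-dummy samples is $wn$. Hence $wn\ge5dK/24$. Using $K\ge\lambda/(16\epsilon)$ and $w=16\epsilon/\gamma_0$,
$$\bar n\ge\frac{5dK}{192\,w}\ge10^{-4}\,\frac{\lambda\,\gamma_0\,d(\gamma_0)}{\epsilon^2}.$$
Taking the supremum over $\gamma_0$ finishes the proof. □ (Theorem 2)

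**Further Extensions:** The two theorems differ by logarithmic factors and by the constant in the cut-off of (1), neither of which we have optimized. The neighborhoods in Theorem 2 are finite but extremely large, and they grow with $T$. We do not know whether the same lower bound holds for an algorithm that may inspect the entire space.
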